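\documentclass[reprint,aps,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\poly}{poly}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\veps}{\varepsilon}

\begin{document}

\title{On the Hardness of Optimal Decoding for Every CSS LDPC Code\\
of Polynomial Distance under Qubit-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the hardness of optimal quantum decoding cannot be avoided by a clever choice of sparse CSS code. Take any family of CSS codes with bounded check weight and qubit degree, minimum distance $n^{\Omega(1)}$, and at most polynomial gaps between successive lengths $n$. Given a syndrome and the Pauli error probabilities of each qubit, finding a most likely error coset is \#P-hard under nonuniform polynomial-time Turing reductions. Nothing is assumed about rate, expansion or geometry. The hardness persists when the noise on all qubits but one is within $2^{-n}$ of any fixed depolarizing channel. The distance enters only through the treewidth of the code. For indecomposable sparse CSS codes with minimal checks and $n^{o(1)}$ logical qubits, this gives a classification: if satisfiability requires circuits exponential in a power of the input length, then optimal decoders of size $2^{n^{o(1)}}$ exist exactly when the treewidth is $n^{o(1)}$. All results concern exact decoding of worst-case inputs.
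\end{abstract}

\maketitle

\section{Introduction}

The study of decoding complexity began with the proof by Berlekamp, McEliece and van Tilborg \cite{BMT} that decoding binary linear codes is NP-hard. For stabilizer codes there are two natural problems. Quantum maximum likelihood decoding (QMLD) asks for a most likely error. Quantum minimum-error-probability decoding (QMEPD) asks for a most likely error coset, and is the optimal rule. Hsieh and Le Gall \cite{HG} proved both NP-hard for independent $X$ and $Z$ errors, and Kuo and Lu \cite{KL} did so for the depolarizing channel. Iyer and Poulin \cite{IP} then showed that QMEPD is \#P-hard when the noise may depend on the qubit. These reductions write the hard instance into the code. They exclude a single efficient decoder for all codes, but say nothing about a code that one has chosen to use.

Later work treated particular codes. Fischer and Miyake \cite{FM}, whose result is the closest to ours, proved that QMLD is NP-hard and QMEPD is \#P-hard for the surface code with qubit-dependent Pauli noise. Minimum-weight decoding is now known to be NP-hard for color and surface codes even with uniform weights \cite{WT,GWK,BK}. These proofs draw gadgets on a given lattice. For random stabilizer codes, decoding is at least as hard as learning parity with noise \cite{KLPRV}. In the other direction, concatenated codes have polynomial distance and an efficient optimal decoder for every memoryless Pauli channel \cite{Poulin}, but their checks are heavy. This leaves the question of whether some low-density parity-check (LDPC) code of polynomial distance also has such a decoder.

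We answer this question for CSS codes. For \emph{every} family of CSS LDPC codes with distance $n^{\Omega(1)}$ and polynomially spaced lengths, QMEPD with qubit-dependent noise is \#P-hard (Theorem~\ref{main}). This covers surface and color codes, hypergraph product codes of polynomial distance \cite{TZ}, and the asymptotically good codes \cite{PK,LZ}. The noise may be exponentially close to depolarizing on all qubits but one. The reduction uses polynomial-size advice about the code, so an efficient decoder would collapse the polynomial hierarchy, even if the code were preprocessed as in \cite{BN}. For the reduced codes of Sec.~\ref{codes} with few logical qubits, treewidth decides whether decoders of size $2^{n^{o(1)}}$ exist, assuming a circuit lower bound for satisfiability (Corollary~\ref{dich}). Theorem~\ref{main} has no classical counterpart, since the repetition code is sparse, has linear distance, and is trivial to decode.

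For graphical models, hardness on every family of large treewidth follows from the grid minor theorem \cite{CSH}. That argument places arbitrary interactions on the edges, whereas we control only single-qubit probabilities. A grid among the $X$ errors alone would not help either, because the surface code with independent $X$ and $Z$ errors is easy to decode \cite{BSV}. As in \cite{FM}, we let $X$ errors and $Z$ errors cross. To do so without a lattice, we adapt the alternative behind the grid-like minors of Reed and Wood \cite{RW}, with linear spaces of errors in place of families of disjoint paths. Either many wires can be routed far from each other, or one small space of $Z$ errors is visible in many distant regions. We embed an Ising model on a complete graph in both cases.

Section~\ref{codes} fixes the notation and collects the tools. Section~\ref{enum} embeds the Ising model in the weight enumerator of the code. Section~\ref{dec} evaluates this enumerator with an optimal decoder and derives the hardness results. Section~\ref{concl} concludes.

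\section{Sparse CSS Codes}\label{codes}

Let $V=\{1,\dots,n\}$ index the qubits. Up to a phase, a Pauli error is a vector $u=(x|z)\in\ZZ_2^{2n}$, and we write $u_j=(x_j,z_j)$. An $[[n,k,d]]$ stabilizer code is described by a space $C$ of dimension $n-k$ contained in its symplectic dual $C^\perp$. Its distance $d$ is the least number of nonzero $u_j$ over $u\in C^\perp\setminus C$. We always assume $k\ge1$.

A CSS code is given by $X$-generators and $Z$-generators in $\ZZ_2^n$, whose spans $S_X$ and $S_Z$ are orthogonal. With $N_X=S_Z^\perp$ and $N_Z=S_X^\perp$, we have
\[
C=S_X\oplus S_Z,\qquad C^\perp=N_X\oplus N_Z .
\]
The code is \emph{$w$-sparse} if each generator has weight at most $w$ and each qubit belongs to at most $w$ generators. Throughout, $w$ is a constant, and implied constants may depend on it.

The \emph{connectivity graph} $G$ on $V$ joins two qubits when some generator contains both. Paths, connected sets and distances between sets refer to $G$. We write $U^{+r}$ for the set of qubits within distance $r$ of $U$. Since $G$ has degree at most $w^2$, we have $|U^{+r}|=O(|U|)$ for fixed $r$.

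We identify a binary word with its support. For a binary linear code $N$, let $N(E)$ be the space of its words contained in $E$. A \emph{circuit} of $N$ is a minimal nonzero word. No generator meets two sets at distance $2$ or more. Hence, for $P\in\{X,Z\}$ and sets $E_i$ at pairwise distance at least $2$,
\begin{equation}\label{skew}
N_P\Big(\bigcup_i E_i\Big)=\bigoplus_i N_P(E_i).
\end{equation}
In particular, the circuits of $N_P$ are connected sets.

A \emph{minor} of $N$ on a set $A$ is the projection of $N(Y)$ to $A$, for some $Y\supseteq A$. A minor of a minor is a minor. A binary code is \emph{connected} if any two of its coordinates lie in a common circuit. We use three theorems of matroid theory.

(M1) Being equal or lying in a common circuit is an equivalence relation on coordinates. If $A$ lies in one class, then $N$ has a connected minor on $A$ (Whitney and Tutte; see Chap.~4 of \cite{Oxley}).

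(M2) If $N$ is connected and has length $a\ge2$, then $N$ or its dual has a circuit of size at least $\sqrt{2a}$ (Lemos and Oxley \cite{LO}).

(M3) For a set $J$ of coordinates with complement $\bar J$, put
\[
\mu_N(J)=\dim N-\dim N(J)-\dim N(\bar J).
\]
For disjoint sets $A,B$, some minor $N'$ on $A\cup B$ satisfies $\mu_{N'}(A)=\min\{\mu_N(J): A\subseteq J,\ B\subseteq\bar J\}$ (Tutte's linking theorem; see Sec.~8.5 of \cite{Oxley}).

Call a CSS code with $n\ge2$ \emph{reduced} if $G$ is connected and every $P$-generator is a circuit of $N_P$, for $P=X,Z$. This costs no generality when $d>w$. Indeed, each generator is a disjoint union of circuits, and these are stabilizers because their weights are below $d$. Replacing the generators by these circuits preserves $w$-sparsity. The code is then a product over the components of the new graph. A component carrying a logical qubit is a reduced code of distance at least $d$.

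\begin{lemma}\label{local}
In a reduced code, let $U$ be a connected set and $P\in\{X,Z\}$. Any two qubits of $U$ lie in a common circuit of $N_P(U^{+2})$.
\end{lemma}
\begin{proof}
By (M1) it suffices to treat adjacent $a,b\in U$. By symmetry, let them belong to a $Z$-generator $g$. For $P=Z$, take $g$ itself. For $P=X$, join two qubits of $g$ when an $X$-generator contains both, and let $J\subseteq g$ be the component of $a$. An $X$-generator meets $J$ either in the empty set or in its whole intersection with $g$, which is even. Thus $J\in N_Z$, and $J=g$ by minimality. So $a$ and $b$ are linked by a chain of overlapping $X$-generators meeting $g$. These are circuits inside $U^{+2}$, and (M1) applies.
\end{proof}

Finally, for $R\subseteq V$, let $\sigma(R)$ be the least integer with the following property. For every $W\subseteq R$, one can remove at most $\sigma(R)$ vertices from $G[R]$ so that no remaining component contains more than half of $W$. It is standard that the treewidth satisfies $\tw(G)=O(\sigma(V))$ \cite{HW}. Baspin and Krishna \cite{BaKr} proved that a stabilizer code whose connectivity graph has bounded degree satisfies
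\begin{equation}\label{dtw}
d=O(\tw(G)+1).
\end{equation}

\section{Evaluating the Weight Enumerator}\label{enum}

Fix a reduced $w$-sparse CSS code. We first study an auxiliary problem in which the weights may be negative.
\\[6pt]
{\bf \textsc{Complete Weight Enumerator} (CWE)}\\[2pt]
\textsc{Input:} Functions $f_1,\dots,f_n:\ZZ_2^2\to\mathbb Q$.\\[1pt]
\textsc{Output:} $\Phi(f)=\sum_{u\in C^\perp}\prod_{j}f_j(u_j)$.
\\[6pt]
We will reduce to it the Ising partition function
\[
I_m(\lambda)=\sum_{y\in\ZZ_2^m}\ \prod_{a<b}\lambda_{ab}^{\,y_a\oplus y_b},
\]
where $\lambda_{ab}\in\mathbb Q$ and $0^0=1$. Computing $I_m$ is \#P-hard \cite{JS}. We say that the code \emph{realizes} a function if a polynomial-time algorithm maps each argument to an $f$ and a rational $\kappa$ such that the value of the function is $\kappa\Phi(f)$. The algorithm may use $\poly(n)$ bits of advice that do not depend on the argument. Below, the advice lists the sets and linear forms chosen in the proofs.

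The first step is to turn the $X$ errors in a connected region into a single bit shared by many qubits.

\begin{lemma}\label{hub}
Let $U_1,\dots,U_h$ be connected sets at pairwise distance at least $6$, and let $A_i\subseteq U_i$ with $|A_i|\ge2$. There are subsets $A_i'\subseteq A_i$ with $|A_i'|\ge\sqrt{2|A_i|}$ such that, for every $E\subseteq V$, the code realizes
\begin{equation}\label{hubsum}
\sum_{z\in N_Z(E)}\ \prod_{i=1}^h\ \sum_{y\in\ZZ_2}\ \prod_{j\in A_i'}g_j(y,z_j)
\end{equation}
as a function of the rational tables $g_j$. In particular, $A_i'=A_i$ when $|A_i|=3$.
\end{lemma}
\begin{proof}
By Lemma~\ref{local} and (M1), $N_X(U_i^{+2})$ has a connected minor on $A_i$. Let $A_i'$ be the circuit or dual circuit of this minor given by (M2). Then there is a set $Y_i$, with $A_i'\subseteq Y_i\subseteq U_i^{+2}$, such that $N_X(Y_i)$ projects onto the repetition code or the even-weight code on $A_i'$.

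For $j\in A_i'$, put $f_j=g_j$ in the first case, and
\[
f_j(x,z)=\tfrac12\big(g_j(0,z)+(-1)^xg_j(1,z)\big)
\]
in the second. The indicator of even weight is $\frac12\sum_y(-1)^{y\sum_jx_j}$. So in both cases $\sum_{x\in N_X(Y_i)}\prod_{j\in A_i'}f_j(x_j,z_j)$ equals a known power of two times the $i$th factor in \eqref{hubsum}.

Put $f_j=1$ on all other qubits. Then reset $f_j(1,\cdot)=0$ for $j\notin\bigcup_iY_i$ and $f_j(\cdot,1)=0$ for $j\notin E$. The sets $Y_i$ are at distance at least $2$, so the sum over $x$ in $\Phi(f)$ factorizes by \eqref{skew}.
\end{proof}

We now give two configurations that realize $I_m$. For $m\ge4$, let $\Gamma_m$ be the cubic graph obtained from the complete graph on $m$ vertices by replacing each vertex with a cycle of length $m-1$. It has $m(m-1)$ vertices and $L=3m(m-1)/2$ edges.

\begin{lemma}\label{wires}
Suppose that each vertex $v$ of $\Gamma_m$ has a connected set $T_v$, and each edge $e=uv$ has a path $P_e$ from $T_u$ to $T_v$. If the sets are at pairwise distance at least $6$, and so are the paths, then the code realizes $I_m$.
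\end{lemma}
\begin{proof}
By Lemma~\ref{local}, some circuit of $N_Z(P_e^{+2})$ contains both ends of $P_e$. Let $E$ be the union of these circuits. By \eqref{skew}, a word of $N_Z(E)$ consists of one free bit for each edge, and this bit appears at both ends of its path. Apply Lemma~\ref{hub} to the three path ends in each $T_v$. Use the table $0^{y\oplus z}$ at one end of $P_e$ and $\lambda_e^{y\oplus z}$ at the other. Then \eqref{hubsum} is the Ising partition function of $\Gamma_m$ with couplings $\lambda_e$. Taking $\lambda_e=0$ on the cycles gives $I_m$.
\end{proof}

Note that a path may cross any of the sets $T_v$. In the second configuration there are no paths, and the space of $Z$ errors is arbitrary. For a binary code $D$, let $\rank_D(U)$ be the dimension of its projection to $U$.

\begin{lemma}\label{cable}
Let $m\ge\max\{4,\log_2n\}$, and let $D=N_Z(E)$ have dimension at most $t$, where $t\ge1$. Suppose that $U_1,\dots,U_h$ are connected sets at pairwise distance at least $6$, with $h\ge m^2t$ and $\rank_D(U_i)\ge m^6$ for all $i$. Then the code realizes $I_m$.
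\end{lemma}
\begin{proof}
Choose $m^6$ qubits of $U_i$ whose coordinates are independent linear forms on $D$, and apply Lemma~\ref{hub}. Let $Q_i\subseteq D^*$ be spanned by the forms of $\rho=m^3$ qubits of $A_i'$.

For any $\ell\in Q_i$ and rational $b_0,b_1$, we can make the $i$th factor in \eqref{hubsum} equal to $b_0+b_1(-1)^{\ell(z)}$. To do so, use the table $(-1)^{yz}$ on the qubits whose forms sum to $\ell$, use $1$ on the others, and multiply one table by $b_y$. Thus each $i$ supplies an arbitrary function of one form in $Q_i$. In particular it can impose $\ell(z)=0$, which replaces $D^*$ by its quotient by $\ell$.

Put $K=\binom m2$. Initially all indices are active. Repeat the following step, writing $Q_i$ also for its image in the current quotient. If an active $Q_i$ has a nonzero vector $\ell$ that lies in $Q_j$ for at most $K$ active indices $j$, use $i$ to impose $\ell(z)=0$, and deactivate all these indices, including $i$. The spaces that stay active do not contain $\ell$, so they keep dimension $\rho$.

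There are at most $t$ steps, and $h>Kt$. Hence the process stops with some active space $Q$. Each nonzero vector of $Q$ now lies in at least $K+1$ active spaces, so
\[
\sum_{j\text{ active}}\big(|Q\cap Q_j|-1\big)\ge(K+1)(2^\rho-1).
\]
Each term is at most $2^\rho-1$, and the terms with $|Q\cap Q_j|<2^\rho/h$ total at most $2^\rho-1$. So at least $K$ of the intersections have codimension at most $\log_2h\le m$ in $Q$. Any $K$ of them share a subspace of dimension at least $\rho-Km\ge m$.

Choose independent forms $y_1,\dots,y_m$ in this subspace. Assign one of the $K$ indices to each pair $a<b$, and let it supply $\lambda_{ab}^{y_a\oplus y_b}$. Let all unused indices supply the constant $1$. The map $(y_1,\dots,y_m)$ from the constrained subspace of $D$ to $\ZZ_2^m$ is linear and onto. Therefore \eqref{hubsum} is a known power of two times $I_m(\lambda)$.
\end{proof}

It remains to find one of the two configurations. Assume $\tw(G)\ge n^\delta$ for a constant $\delta\in(0,1]$, and put $\gamma=\delta/2$. Choose a nonempty $R\subseteq V$ maximizing $\sigma(R)/|R|^\gamma$, and let $\tau=\sigma(R)$. Comparing $R$ with $V$ and with an arbitrary set $U$ gives
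\begin{equation}\label{extremal}
\tau=\Omega(n^\gamma),\qquad \sigma(U)\le\tau\,(|U|/|R|)^\gamma .
\end{equation}
The next three lemmas concern this set $R$. The first uses recursive separation in the manner of \cite{Fred}.

\begin{lemma}\label{spread}
There is a constant $c_0$ with the following property. Let $1\le H\le p$ and $p\ge c_0\tau H^{1-\gamma}$. Among any $p$ disjoint nonempty connected subsets of $R^{+7}$, at least $H/2$ are at pairwise distance at least $16$.
\end{lemma}
\begin{proof}
Mark one vertex in each set, and put $q=p/H$. Start with the single part $R^{+23}$. Whenever a part $U$ has more than $q$ marks, remove at most $\sigma(U)$ vertices so that each remaining component has at most half of these marks, and replace $U$ by the components.

For $i\ge0$, consider the split parts whose number of marks lies in $(2^iq,2^{i+1}q]$. They are disjoint, there are at most $H/2^i$ of them, and their total size is $O(|R|)$. By \eqref{extremal} and concavity, they lose $O(\tau(H/2^i)^{1-\gamma})$ vertices. Summing over $i$, we remove $O(\tau H^{1-\gamma})$ vertices in all.

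Discard the sets within distance $16$ of a removed vertex. For large $c_0$, at least $p/2$ sets survive. Each lies in one final part, and a final part holds at most $q$ of them. Choose one survivor from each of at least $H/2$ parts. A path of length below $16$ between two chosen sets would stay in $R^{+23}$ and avoid all removed vertices, which is impossible.
\end{proof}

\begin{lemma}\label{regions}
There is a constant $c_1>0$ with the following property. Let $M\ge2$ and $t_1=\lfloor c_1\tau/M\rfloor\ge1$. Then $R$ contains $M$ connected sets at pairwise distance at least $6$, any two of which are joined by $t_1$ vertex-disjoint paths in $G'=G[R^{+5}]$.
\end{lemma}
\begin{proof}
By the definition of $\tau$, there is $W\subseteq R$ such that, whenever $|S|<\tau$, some component $\beta_0(S)$ of $G[R]-S$ contains more than half of $W$. Let $\beta(S)$ be the component of $G'-S$ containing $\beta_0(S)$. It can only shrink as $S$ grows. Let $\nu(T)$ be the least size of an $S$ with $|S|<\tau$ and $T\cap\beta(S)=\emptyset$, and put $\nu(T)=\tau$ if there is none.

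Adding a vertex to $T$ raises $\nu(T)$ by at most one. Also $\nu(\beta_0(S_0))=\tau$ whenever $|S_0|<\tau$, because two majorities of $W$ intersect. Growing a connected set one vertex at a time inside $\beta_0(S_0)$, we thus reach a set $T$ with $\nu(T)=t_1$. Let $S_T$ attain this value.

We claim that $\beta(S_T^{+5})$ avoids $T^{+5}$. A path of length at most $5$ from $T$ to $\beta(S_T)$ stays in $G'$ and so must meet $S_T$. Its endpoint therefore lies in $S_T^{+5}$, which proves the claim.

Choose the $M$ sets in turn, taking for $S_0$ the union of the sets $S_T^{+5}$ found so far. For small $c_1$ we always have $|S_0|=O(Mt_1)<\tau$, and the claim gives the required distances. If $|S|<t_1$, then every chosen set meets $\beta(S)$, so $S$ separates no two of them in $G'$. Menger's theorem gives the paths.
\end{proof}

\begin{lemma}\label{link}
There is a constant $c_2>0$ with the following property. Let disjoint sets $A,B\subseteq R$ be joined by $t_1$ vertex-disjoint paths in $G[R^{+5}]$. For each integer $0\le t\le c_2t_1$ there is $E\subseteq R^{+7}$ such that $\dim N_Z(E)=t$ and every nonzero word of $N_Z(E)$ meets both $A$ and $B$.
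\end{lemma}
\begin{proof}
Regard $N=N_Z(R^{+7})$ as a code on $R^{+7}$, and let $A\subseteq J$, $B\subseteq\bar J$. Each path has an edge between $J$ and $\bar J$. Since the degree is bounded, at least $c_2t_1$ of these edges are at pairwise distance at least $6$. Lemma~\ref{local} gives a circuit containing both ends of each such edge, within distance $2$ of it.

These circuits are independent modulo $N(J)\oplus N(\bar J)$. Otherwise, by \eqref{skew}, the intersection of one of them with $J$ would be a word, against its minimality. So $\mu_N(J)\ge t$ for all such $J$.

For $D=N_Z(E)$, let $D_A$ and $D_B$ be the subspaces vanishing on $A$ and on $B$. By (M3), some $E\subseteq R^{+7}$ satisfies $\dim D/(D_A+D_B)\ge t$. If $D_A$ or $D_B$ has a nonzero word, remove one qubit of that word from $E$. The new space still maps onto the old quotient, so the inequality is preserved. Repeat until $D_A=D_B=0$, and then remove further qubits until the dimension is $t$.
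\end{proof}

\begin{theorem}\label{ising}
Fix $w$ and $\delta\in(0,1]$. Every reduced $w$-sparse CSS code with sufficiently large length $n$ and $\tw(G)\ge n^\delta$ realizes $I_m$ for $m=\lfloor n^{\delta^2/60}\rfloor$.
\end{theorem}
\begin{proof}
By \eqref{extremal},
\begin{equation}\label{room}
\tau^\gamma=\Omega(n^{\delta^2/4})=\Omega(m^{15}).
\end{equation}
Lemma~\ref{regions} gives a set $T_v$ for each vertex of $\Gamma_m$. Lemma~\ref{link} then gives, for each edge $e=uv$, a space $D_e=N_Z(E_e)$ whose nonzero words all meet $T_u$ and $T_v$. We take these spaces to have a common dimension $t=\Theta(\tau/m^2)$ with $t\le\tau/m^2$.

We try to choose the paths of Lemma~\ref{wires} one edge at a time. We shrink the sets $E_e$ of later edges as we go, keeping $\dim D_e\ge t/2$.

Let $e=uv$ be the next edge. The graph $G[E_e]$ contains at least $t/2$ vertex-disjoint paths from $T_u$ to $T_v$. Indeed, after fewer than $t/2$ qubits are removed, $D_e$ still has a circuit avoiding them. This circuit is connected and meets both sets, so Menger's theorem applies. Suppose that one of these paths $P$ satisfies
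\[
\rank_{D_{e'}}(P^{+5})\le t/(2L)\quad\text{for all later edges }e'.
\]
Then put $P_e=P$ and remove $P^{+5}$ from every later $E_{e'}$. Each dimension drops by at most $t/(2L)$, and there are $L$ edges, so all dimensions stay at least $t/2$. If this succeeds for every edge, the paths are at pairwise distance at least $6$, and Lemma~\ref{wires} finishes the proof.

Suppose instead that it fails at some edge. By pigeonhole, there are one space $D=D_{e'}$ and at least $t/(2L)$ disjoint paths $P\subseteq R^{+7}$ with $\rank_D(P^{+5})>t/(2L)$. Walk along each of them, and cut off a segment $P'$ as soon as $\rank_D(P'^{+5})\ge m^6$. For each segment this rank is at most $m^6+O(1)$, and for the remainder of the path it is below $m^6$. Rank is subadditive, and $t/(Lm^6)\to\infty$ by \eqref{room}. Hence the number of disjoint segments is
\[
p=\Omega\Big(\frac{t^2}{L^2m^6}\Big)=\Omega\Big(\frac{\tau^2}{m^{14}}\Big)=\Omega(m\,\tau^{2-\gamma}).
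\]
For large $n$, Lemma~\ref{spread} therefore applies with $H=2\tau$. It gives $\tau$ segments at pairwise distance at least $16$. Their neighborhoods $P'^{+5}$ are connected, are at pairwise distance at least $6$, and have rank at least $m^6$ on $D$. Since $\dim D\le t$ and $\tau\ge m^2t$, Lemma~\ref{cable} finishes the proof.
\end{proof}

\section{Decoding near the Depolarizing Channel}\label{dec}

Let qubit $j$ suffer the error $a\in\ZZ_2^2$ with probability $p_j(a)$, independently of the others. The depolarizing distribution $\pi_\veps$, for $0<\veps\le3/4$, gives probability $1-\veps$ to $a=0$ and $\veps/3$ to each other value. The probability of a coset $c$ of $C$ is
\[
\alpha_c(p)=\sum_{u\in c}\ \prod_jp_j(u_j).
\]
We regard it as a polynomial in the $4n$ variables $p_j(a)$. For a fixed code, a fixed $\veps$ and a tolerance $\eta\in(0,1]$, the optimal decoding problem is as follows.
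\\[6pt]
{\bf \textsc{Near-Depolarizing QMEPD} (QMEPD$_{\veps,\eta}$)}\\[2pt]
\textsc{Input:} A syndrome $s$ and positive rational distributions $p_1,\dots,p_n$ written in binary, with $\|p_j-\pi_\veps\|_\infty\le\eta$ for all but at most one $j$.\\[1pt]
\textsc{Output:} An error $v$ with syndrome $s$ maximizing $\alpha_{v+C}(p)$.
\\[6pt]
A decoder reports only a coset. To extract numbers from it, we tune the channel until two cosets tie, an idea of Iyer and Poulin \cite{IP}. They build a code suited to this purpose, whereas our code is given. We use the irreducibility of the polynomial that describes the tie.

\begin{theorem}\label{oracle}
Fix $\veps\in(0,3/4]$. For every reduced CSS code, CWE can be solved with an oracle for QMEPD$_{\veps,\eta}$ on the same code. The algorithm uses $\poly(n,\log\frac1\eta)$ bits of advice and runs in time polynomial in $n$, $\log\frac1\eta$ and the input length.
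\end{theorem}
\begin{proof}
\emph{Step 1: a stable tie.}
Consider the differences $\alpha_c-\alpha_{c'}$ for distinct $c,c'\in C^\perp/C$. For each variable $\theta$, write such differences as $A+\theta B$ and $A'+\theta B'$, where $A,B,A',B'$ do not involve $\theta$. Let $\mathcal F$ consist of all the differences and all nonzero polynomials of the forms $B$ and $AB'-A'B$. There are $2^{O(n)}$ of them. Each has degree at most $2n$ and integer coefficients of total magnitude $2^{O(n)}$.

Choose two unnormalized points $p,p'$ with independent random coordinates. Each coordinate is a uniform multiple of $2^{-b}$ within $\min\{\eta,\veps\}/20$ of its depolarizing value. For $v\in C^\perp$, define the shifted point $p'^v_j(a)=p'_j(a+v_j)$. Pass from $p$ to $p'^v$ by changing one coordinate at a time, qubit by qubit, and call the points visited \emph{hybrids}. Each hybrid has independent coordinates. By the Schwartz--Zippel lemma and a union bound, for some $b=O(n+\log\frac1\eta)$ we can fix $p,p'$ so that no member of $\mathcal F$ vanishes at any hybrid, for any $v$.

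Since $\alpha_c(p'^v)=\alpha_{c+v}(p')$ and $k\ge1$, we can choose $v$ so that the best cosets in $C^\perp/C$ at $p$ and at $p'^v$ differ. Then two consecutive hybrids $(q,\theta_0)$ and $(q,\theta_1)$ have different best cosets. Here $\theta$ is the coordinate being changed and $q$ lists the others. Let $c$ be best at $\theta_0$. Let $c'$ be a coset that first ties with $c$ as $\theta$ moves toward $\theta_1$, and write
\[
F=\alpha_c-\alpha_{c'}=A+\theta B.
\]

At both hybrids, every member of $\mathcal F$ has magnitude at least $2^{-2nb}$, and its gradient nearby is $2^{O(n)}$. So all these signs are unchanged when $q$ moves in a box of radius $2^{-O(nb)}$, which we take smaller than $\min\{\eta,\veps\}/20$. The signs determine which differences have a root between $\theta_0$ and $\theta_1$, and the order of these roots. Throughout the box, therefore, $B\ne0$, and $c$ is strictly best before $\theta=-A/B$ and is not best after it.

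These points give legal queries. Every qubit other than the one containing $\theta$ carries a nearly depolarizing table, possibly shifted by $v_j$. Undoing those shifts translates all cosets by one known error, and we give the oracle the syndrome of that error. Normalizing the tables does not change the best coset.

The advice contains $v,c,c'$, the two hybrids, the radius of the box and $B(q)$. At any rational point of the box, $-A/B$ is a rational number of polynomial length. Binary search on $\theta$ with the oracle, followed by continued fractions, finds it exactly.

\emph{Step 2: $A$ and $B$ are coprime.}
The polynomial $F$ is homogeneous of degree one in the four variables of each qubit. A nontrivial factorization would thus divide the qubits into nonempty sets $J$ and $\bar J$, and make the set $c\cup c'$ of its monomials a Cartesian product. This set is a coset of a space $C'$ with $C\subset C'\subseteq C^\perp$. So $C'$ would be a direct sum across $J$ and $\bar J$, and the restriction of each generator to $J$ would belong to $C^\perp$. The generators are circuits, so each would lie within $J$ or within $\bar J$. This contradicts the connectedness of $G$. Hence $F$ is irreducible, and since $B\neq0$, the polynomials $A$ and $B$ are coprime.

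\emph{Step 3: evaluating $F$.}
Let $r$ be any rational assignment to the variables other than $\theta$. Restrict $A$ and $B$, which are homogeneous of degrees $n$ and $n-1$, to the line $q+\xi(r-q)$. By Step 1 we can evaluate $A/B$ at $2n+1$ sufficiently small rational values of $\xi$. Rational interpolation then gives this function of $\xi$ in lowest terms.

Call $r$ \emph{good} if the resulting denominator has degree $n-1$, a condition we can test. In that case nothing has cancelled. The advice $B(q)$ fixes the scale, and setting $\xi=1$ gives $A(r)$ and $B(r)$.

Let $\Delta(r)$ be $B(r-q)$ times the resultant of the two restrictions, taken with formal degrees $n$ and $n-1$. It is a polynomial of degree at most $3n^2$, and $r$ is good whenever $\Delta(r)\ne0$. By Step 2, the common complex zeros of $A$ and $B$ have codimension at least two, and $q$ is not among them. A generic line through $q$ misses them, so $\Delta$ is not the zero polynomial. Add to the advice a point $r_0$ with entries in $\{0,\dots,3n^2\}$ and $\Delta(r_0)\ne0$.

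For an arbitrary $r$, the point $r+\zeta(r_0-r)$ is good for all but at most $3n^2$ values of $\zeta$. Trying $3n^2+n+1$ integers gives $n+1$ good values. Interpolation in $\zeta$ then gives $A(r)$ and $B(r)$. Thus we can evaluate $F$ at every rational point.

\emph{Step 4: evaluating $\Phi$.}
Choose a linear form $\chi(u)=\sum_j\chi_j(u_j)$ that vanishes on $C$ and distinguishes $c$ from $c'$. Multiplying each variable $p_j(a)$ by $(-1)^{\chi_j(a)}$ turns $F$ into $\pm(\alpha_c+\alpha_{c'})$, with a known sign. So we can evaluate $\alpha_c$, and by shifting the variables also $\alpha_C$. Finally, the MacWilliams identity gives $\Phi(f)=\alpha_C(\hat f)/|C|$, where
\[
\hat f_j(x,z)=\sum_{x',z'}(-1)^{xz'+zx'}f_j(x',z').\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Fix $w$, $\delta>0$ and $\veps\in(0,3/4]$. Consider any family of $w$-sparse CSS codes with $k\ge1$ and lengths $n_1<n_2<\cdots$ satisfying $n_{i+1}\le n_i^{O(1)}$. Suppose that each code of length $n$ either has distance $d\ge n^\delta$, or is reduced and has $\tw(G)\ge n^\delta$. Then QMEPD$_{\veps,2^{-n}}$ on this family is \#P-hard under polynomial-time Turing reductions with polynomial-size advice. In particular, it has no polynomial-size Boolean circuits unless the polynomial hierarchy collapses.
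\end{theorem}
\begin{proof}
In the first case, $d>w$ for large $n$, so we can pass to a reduced component as in Sec.~\ref{codes}. Its length $n'$ lies between $n^\delta$ and $n$. By \eqref{dtw}, its treewidth is $\Omega(n^\delta)$, which exceeds $n'^{\,\delta/2}$ for large $n$. Coset probabilities factorize over components. So a decoder for the whole code decodes this component, once the other components are given zero syndrome and nearly depolarizing noise.

In both cases we obtain a reduced code of polynomial treewidth whose length is polynomially related to $n$. By Theorem~\ref{ising} and the spacing of the lengths, for every $m$ some member of length $m^{O(1)}$ yields a code realizing $I_{m'}$ with $m'\ge m$. Setting the unused couplings to $1$ gives $2^{m'-m}I_m$. Theorem~\ref{oracle} computes this value with the decoder. The last assertion follows from the Karp--Lipton theorem \cite{KaLi}.
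\end{proof}

The reduction in \cite{KL} needs an exponentially small $\veps$, and its authors raise the possibility that a larger one makes decoding easier. Theorem~\ref{main} holds at every fixed $\veps$, but for a different problem, since the decoder must follow small variations of the noise and allow one exceptional qubit. We make no claim about exactly uniform noise.

Conversely, small treewidth allows exact decoding by dynamic programming (see \cite{CP} for a method based on rank decompositions). When $k$ is small, this is the only way for a reduced family to have decoders of size $2^{n^{o(1)}}$.

\begin{corollary}\label{dich}
Assume that, for some $a>0$ and all large $m$, satisfiability on inputs of length $m$ requires Boolean circuits of size $2^{m^a}$. Fix $w$ and $\veps\in(0,3/4]$, and consider any family of reduced $w$-sparse CSS codes with $1\le k\le n^{o(1)}$. Then QMEPD$_{\veps,2^{-n}}$ has circuits of size $2^{n^{o(1)}}$ times a polynomial in the input length if and only if $\tw(G)=n^{o(1)}$.
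\end{corollary}
\begin{proof}
Up to a known power of two, $\alpha_{v+C}$ is a sum over one binary variable for each generator, with one factor for each qubit. In a tree decomposition of $G$, replace each qubit by the generators containing it. Since each generator is a clique of $G$, this is a tree decomposition for the sum, with bags of size at most $w(\tw(G)+1)$. Dynamic programming evaluates all $4^k$ cosets of a given syndrome in time $2^{O(k+\tw(G))}$ times a polynomial.

If the treewidth is not $n^{o(1)}$, it is at least $n^\delta$ infinitely often, for some $\delta>0$. By Theorems~\ref{ising} and~\ref{oracle}, decoders of the stated size would then compute $I_m$, on couplings of polynomial length, with circuits of size $2^{m^{o(1)}}$ for infinitely many $m$. Satisfiability reduces to $I_m$, so this contradicts the assumption.
\end{proof}

\section{Conclusion}\label{concl}

Exact optimal decoding under qubit-dependent Pauli noise is \#P-hard, with polynomial advice, for every polynomially spaced family of CSS LDPC codes of polynomial distance. The proof has two parts. Large treewidth forces an Ising model into the complete weight enumerator, and the decisions of an optimal decoder near any depolarizing channel determine that enumerator. A CSS code designer who wants both polynomial distance and an efficient exact decoder for such noise must therefore give up sparsity, as concatenated codes do, unless the polynomial hierarchy collapses.

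These results do not exclude efficient decoders that succeed on typical errors. We also leave open whether the same hardness holds for all sparse stabilizer codes of polynomial distance that are not CSS, and whether QMLD is NP-hard on every family in Theorem~\ref{main}. Our proof uses the independence of the $X$ and $Z$ constraints, and it uses negative weights, which a most likely error does not give access to.

\end{document}
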